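\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\im}{\mathrm i}

\begin{document}

\centerline{\LARGE\bf On the traces of powers of}
\medskip
\centerline{\LARGE\bf a Haar unitary matrix}
\bigskip\bigskip

\begin{quote}
Let $U_n$ be Haar distributed on the $n\times n$ unitary group and let $k$ be
fixed. A short proof is given that $\Tr U_n,\Tr U_n^2,\dots,\Tr U_n^k$ converge
jointly to independent complex normal variables. Their joint moments of degree
at most $n$ in the conjugated entries are found exactly, by a one-line
computation with an independent Gaussian matrix. No representation theory,
eigenvalue density, differentiation or recursion is needed.
\end{quote}
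\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

A random $n\times n$ unitary matrix $U=U_n$ is called a Haar unitary if $VU$ and
$UV$ are distributed as $U$ for every fixed unitary $V$. Diaconis and
Shahshahani \cite{DS} proved that, for fixed $k$ and $n\to\infty$,
\begin{equation}\label{limit}
(\Tr U_n,\Tr U_n^2,\dots,\Tr U_n^k)\longrightarrow
(Z_1,\sqrt2\,Z_2,\dots,\sqrt k\,Z_k)
\end{equation}
in distribution, where the $Z_j$ are independent standard complex normal
variables. In fact each joint moment is equal to its limit once $n$ is large
enough, see also \cite{DE}. An elementary proof of (\ref{limit}) is the main
content of the paper of Petz and R\'effy \cite{PR}.

We deduce both the limit and the exact moments from one observation. Let $G$ be
a standard Gaussian matrix independent of $U$, let $f$ be a product of traces of
powers, and let $g$ be any polynomial in the matrix entries. Then
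\[
E\Big(f(U)\,\overline{g(G^*UG)}\Big)=E\Big(f(G)\,\overline{g(G)}\Big).
\]
For a suitable monomial $g$, the left side is the joint moment to be computed,
and the right side is the coefficient of $g$ in $f$. The identity is proved in
Sect.~2, the coefficient is read off in Sect.~3, and (\ref{limit}) follows in
Sect.~4. Petz and R\'effy also treat the Gaussian limit of a corner of $U_n$ of
fixed size. For completeness, Sect.~5 contains a standard proof of this.

The shortest earlier proofs of (\ref{limit}) begin with a structure theorem.
This is the Frobenius formula, together with orthogonality of characters, in
\cite{DS,DE}, and the first fundamental theorem of invariant theory in the work
of Stolz \cite{St}. The proofs by cumulants \cite{HR} and by Toeplitz
determinants \cite{Jo} start from Weyl's formula for the eigenvalue density (see
\cite{KR} for a recent elementary treatment of the determinants), and Li
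\cite{Li} starts from the law of the Verblunsky coefficients. Other proofs work
directly on the group, at the cost of recursions or error terms. Pastur and
Vasilchuk \cite{PV} integrate by parts to get recursions for the moments, Fulman
\cite{Fu} and D\"obler and Stolz \cite{DoS} combine the heat kernel with Stein's
method, and Petz and R\'effy expand the traces and estimate several classes of
summands. Some of these methods give more than (\ref{limit}), such as strong
rates of convergence or results for other ensembles. The advantage of the
present argument is that it needs no structure theorem, and yet its moment
computation has no recursion and no error term.

The separate ingredients are classical. Lemma~\ref{adjoint} is a form of Weyl's
unitary trick \cite{We}, and formula (\ref{average}) is a simple case of Wick's
rule. The Gaussian inner product of polynomials is that of Fischer and Bargmann;
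it is applied to another unitary integral in \cite{Mi}. The closest earlier
proofs are \cite{PR} and \cite{St}, which lead to the same count of cycles as
ours. What we believe to be new is the passage from the Haar integral to this
count through the identity above.

\section{Gaussian and Haar unitary matrices}

A \emph{standard complex normal variable} $\xi$ has density
$\pi^{-1}e^{-|z|^2}$ on $\C$. Integration in polar coordinates gives
\begin{equation}\label{normal}
E\big(\xi^p\,\overline\xi^{\,q}\big)=\delta_{pq}\,p!\qquad(p,q=0,1,2,\dots).
\end{equation}
A \emph{standard Gaussian matrix} $G$ has independent entries of this kind. Its
density is proportional to $\exp(-\Tr X^*X)$, so $VG$ is distributed as $G$ for
every fixed unitary $V$.

In this section and the next, $U$ is a Haar unitary and $G$ is a standard
Gaussian matrix, both $n\times n$, and they are independent. By a
\emph{polynomial} $f(X)$ we mean a complex polynomial in the entries $X_{ij}$,
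not involving their conjugates. All integrands below grow at most polynomially
in $G$, so we may integrate over $U$ and $G$ in either order.

First we extend the translation invariance of $U$ to arbitrary matrices.

\begin{lemma}\label{adjoint}
For all polynomials $f,h$ and every complex $n\times n$ matrix $A$,
\[
E\Big(f(U)\,\overline{h(A^*U)}\Big)=E\Big(f(AU)\,\overline{h(U)}\Big).
\]
\end{lemma}

\begin{proof}
If $A$ is unitary, replace $U$ by $AU$ on the left. For the general case, note
that both sides are polynomials in $A$, since on the left the two conjugations
cancel. By the singular value decomposition, $A=V\Diag(z_1,\dots,z_n)W$ with $V$
and $W$ unitary. Keep $V,W$ fixed and let the $z_i$ vary in $\C$. The difference
of the two sides is a polynomial in $z_1,\dots,z_n$ which vanishes when
$|z_1|=\dots=|z_n|=1$. Hence it vanishes identically.
\end{proof}

\begin{lemma}\label{key}
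Let $f,g$ be polynomials, and assume that $f(XY)=f(YX)$ for all $n\times n$
matrices $X,Y$. Then
\[
E\Big(f(U)\,\overline{g(G^*UG)}\Big)=E\Big(f(G)\,\overline{g(G)}\Big).
\]
\end{lemma}

\begin{proof}
We have
\[
E\,f(U)\overline{g(G^*UG)}=E\,f(GU)\overline{g(UG)}
=E\,f(UG)\overline{g(UG)}=E\,f(G)\overline{g(G)}.
\]
The first equality is Lemma~\ref{adjoint} for fixed $G$, with $A=G$ and
$h(X)=g(XG)$. The second is the assumption on $f$. The third holds because, for
fixed $U$, the matrix $UG$ is distributed as $G$.
\end{proof}

\section{Moments of the traces of the powers}

Now we choose $f$ and $g$, and obtain the moment formula of \cite{DS,DE}. For a
sequence $a=(a_1,\dots,a_k)$ of nonnegative integers put
\[
p_a(X)=\prod_{j=1}^k(\Tr X^j)^{a_j}.
\]
The cyclic property of the trace gives $p_a(XY)=p_a(YX)$.

\begin{theorem}\label{moments}
Let $a,b$ be two such sequences, and assume that $d:=\sum_j jb_j\le n$. Then
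\[
E\Big(p_a(U)\,\overline{p_b(U)}\Big)=\delta_{ab}\prod_{j=1}^k j^{a_j}a_j!\,.
\]
\end{theorem}

\begin{proof}
Take a permutation $\tau$ of $\{1,\dots,d\}$ having $b_j$ cycles of length $j$
for each $j$. Since $d\le n$, we can form the monomial
\[
g(X)=X_{1,\tau(1)}X_{2,\tau(2)}\cdots X_{d,\tau(d)}.
\]
Let $G_1,\dots,G_n$ be the columns of $G$, so that $(G^*XG)_{rs}=G_r^*XG_s$. A
cycle $(r_1,\dots,r_j)$ of $\tau$ contributes to $g(G^*XG)$ the factor
\[
(G_{r_1}^*XG_{r_2})(G_{r_2}^*XG_{r_3})\cdots(G_{r_j}^*XG_{r_1})
=\Tr\big(G_{r_1}G_{r_1}^*X\cdots G_{r_j}G_{r_j}^*X\big).
\]
The matrices $G_rG_r^*$ $(1\le r\le d)$ are independent, have mean $I$, and each
occurs exactly once in the product over all cycles. So for every fixed $X$,
\begin{equation}\label{average}
E\,g(G^*XG)=p_b(X).
\end{equation}
Lemma~\ref{key} with $f=p_a$ therefore reads
\[
E\Big(p_a(U)\,\overline{p_b(U)}\Big)=E\Big(p_a(G)\,\overline{g(G)}\Big).
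\]
By (\ref{normal}), distinct monomials in the entries of $G$ are orthogonal, and
$E|g(G)|^2=1$. Thus the right side is the coefficient of $g$ in $p_a$.

A term $X_{i_1i_2}X_{i_2i_3}\cdots X_{i_ji_1}$ of $\Tr X^j$ divides $g$ exactly
when $(i_1,\dots,i_j)$ is a cycle of $\tau$ of length $j$, listed from one of
its $j$ starting points. To obtain $g$ in the expansion of $p_a$ we must
therefore, for each $j$, match the $a_j$ factors $\Tr X^j$ bijectively with the
$b_j$ cycles of length $j$, and choose a starting point in every cycle. This is
impossible if $a\ne b$, and it can be done in $\prod_j a_j!\,j^{a_j}$ ways if
$a=b$.
\end{proof}

The assumption $d\le n$ served only to provide $d$ different columns. It cannot
be omitted: for $n=1$ we have $|\Tr U^2|^2=1$, while the formula would give~$2$.

\section{Asymptotic normality and independence}

It remains to pass from moments to distributions, which is done by the usual
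Taylor estimate.

\begin{theorem}\label{main}
Let $U_n$ be an $n\times n$ Haar unitary, let $k$ be fixed, and let
$Z_1,\dots,Z_k$ be independent standard complex normal variables. As
$n\to\infty$,
\[
(\Tr U_n,\Tr U_n^2,\dots,\Tr U_n^k)\longrightarrow
(Z_1,\sqrt2\,Z_2,\dots,\sqrt k\,Z_k)
\]
in distribution and in all joint moments.
\end{theorem}

\begin{proof}
By (\ref{normal}), the numbers $\delta_{ab}\prod_j j^{a_j}a_j!$ in
Theorem~\ref{moments} are the joint moments of the variables $\sqrt j\,Z_j$ and
their conjugates. This proves the convergence of moments. Given
$t_1,\dots,t_k\in\C$, set
\[
Y_n=\re\sum_{j=1}^k t_j\Tr U_n^j,\qquad Y=\re\sum_{j=1}^k t_j\sqrt j\,Z_j.
\]
Then $Y$ is a centered normal variable, of variance $\sigma^2$ say, and
$EY_n^r=EY^r$ whenever $kr\le n$. For real $y$, the Taylor polynomial of
$e^{\im y}$ of degree $2s-1$ has error at most $y^{2s}/(2s)!$. Hence for
$s\ge1$ and $n\ge 2ks$,
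\[
\big|Ee^{\im Y_n}-Ee^{\im Y}\big|\le\frac{2\,EY^{2s}}{(2s)!}
=\frac{2\,(\sigma^2/2)^s}{s!}.
\]
The bound tends to $0$ as $s\to\infty$. So the joint characteristic functions
converge, and L\'evy's continuity theorem gives convergence in distribution.
\end{proof}

\section{Truncation}

Denote by $U_{[n,m]}$ the upper left $m\times m$ corner of an $n\times n$ Haar
unitary. The next theorem is the other limit theorem of \cite{PR}, where both
sides are divided by $\sqrt m$. It was not used above, and we claim no novelty
for its proof. The polar decomposition below is standard (see \cite{Ea} for the
real case), and a similar elementary proof is given in \cite{MT}.

\begin{theorem}
For fixed $m$ and $n\to\infty$, the matrix $\sqrt n\,U_{[n,m]}$ converges in
distribution to an $m\times m$ standard Gaussian matrix.
\end{theorem}

\begin{proof}
Let $n\ge m$, and let $H$ be an $n\times m$ standard Gaussian matrix independent
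of the Haar unitary $U$. Almost surely $H$ has rank $m$, and then
$H(H^*H)^{-1/2}$ has orthonormal columns, so it consists of the first $m$
columns of a unitary. Conditioning on $H$ and using right invariance, we see
that $UH(H^*H)^{-1/2}$ is distributed as the first $m$ columns of $U$.
Consequently $\sqrt n\,U_{[n,m]}$ is distributed as
\[
K\,(H^*H/n)^{-1/2},
\]
where $K$ consists of the first $m$ rows of $UH$. The matrix $K$ is standard
Gaussian for every $n$, and $H^*H/n\to I$ in probability by the law of large
numbers. Slutsky's theorem completes the proof.
\end{proof}

\end{document}
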